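# Infimal Convolution with a Minkowski Gauge: Exact Fréchet and Proximal Subdifferentials at Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T_f$ be the infimum time function generated on a normed space by a lower semicontinuous target function $f$ and a closed bounded convex dynamics $G$ with $0\in\operatorname{int}G$. Assuming only that $T_f$ is finite, we compute its Fréchet and proximal subdifferentials at every point, both from the data and with the help of a sublevel set. This removes the restrictions on $f$ and on the point in the formulas of Ivanov and Thibault. We then prove that the usual intersection formula for the Fréchet subdifferential holds for all approximately compact problems if and only if the polar of $G$ is locally uniformly rotund. The proximal version of this property fails for every $G$ in dimension at least two. For target sets, the exact condition for the Fréchet formula is a weaker one, which every planar dynamics satisfies.

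**Keywords** Infimal convolution · Minimal time function · Fréchet subdifferential · Proximal subdifferential · Well-posedness · Local uniform rotundity

**Mathematics Subject Classification (2020)** 49J52 · 46N10 · 46B20

## 1 Introduction

Let $G$ be a closed bounded convex neighborhood of the origin in a normed space $X$, with Minkowski gauge $\rho_G$, and let $f$ be an extended real-valued function on $X$. This paper concerns the infimum time function
$$T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big).\tag{1.1}$$
It is the value of the control problem in which one starts from $x$, moves with velocities in $-G$, and pays the elapsed time plus the value of $f$ at the endpoint. We write $\Pi_f(x)$ for the set of minimizers in (1.1). When $f$ is the indicator function of a closed set $C$, we write $T_C$ and $\Pi_C$.

Ivanov and Thibault [14] obtained two kinds of exact formulas for nonconvex $f$. In both, $\bullet$ stands for $F$ (Fréchet) or $P$ (proximal). The first is
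$$\partial^\bullet T_f(\bar x)=\partial^\bullet f(\bar y)\cap\partial\rho_G(\bar x-\bar y),\qquad \bar y\in\Pi_f(\bar x).\tag{1.2}$$
It is proved in [14, Theorem 3.2] under a calmness hypothesis: for some $L$ and all $x$ near $\bar x$, problem (1.1) has a minimizing sequence with $\limsup_k\|y_k-\bar y\|\le L\|x-\bar x\|$. The second is
$$\partial^\bullet T_f(\bar x)=N^\bullet\big(\{T_f\le T_f(\bar x)\};\bar x\big)\cap\{x^*:\sigma_G(x^*)=1\},\tag{1.3}$$
where $\sigma_G$ is the support function of $G$. It is proved in [14, Theorems 4.3 and 5.1] when $f$ is bounded from below, $\bar x\notin\operatorname{cl}(\operatorname{dom}f)$, and $\operatorname{dom}f\subset\{T_f\le T_f(\bar x)\}$. These hypotheses exclude every finite-valued $f$.

For distance functions, (1.3) goes back to [2, 3, 17], and for $T_C$ it is studied in [4, 5, 12, 18, 21]. Formula (1.2) with $\bar y=\bar x$ appears under slope conditions on $f$ in [19, 20, 22]. Exact formulas for general marginal functions under calmness conditions are given in [10]. Well-posedness is used in the subdifferential calculus of infimal convolutions in [11, 16], and the limiting subdifferential of $T_f$ is treated in [15]. Our aim is to obtain formulas that need no additional hypothesis, and to determine exactly when well-posedness can replace calmness in (1.2).

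Section 2 fixes the setting, in which $f$ is lower semicontinuous and $T_f$ is finite. In Section 3 we express the Fréchet, Fréchet $\varepsilon$- and proximal subdifferentials at an arbitrary point through $f$ and $G$. In Section 4 we extend (1.3) to a description valid at all points, and we find the optimal constant in its $\varepsilon$-version. Section 5 shows that well-posedness suffices for the Fréchet case of (1.2), for all $f$, exactly when the polar of $G$ is locally uniformly rotund. If it is not, no growth condition of less than linear order suffices. For the proximal case with $\dim X\ge2$, no such growth condition suffices for any $G$. Section 6 settles the Fréchet question for target sets.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a real normed space, not necessarily complete, and $G\subset X$ is closed, bounded and convex with $0\in\operatorname{int}G$. We abbreviate $\rho:=\rho_G$ and $\sigma:=\sigma_G$, and fix $\alpha,\beta>0$ such that
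$$\alpha\|x\|\le\rho(x)\le\beta\|x\|\quad\text{for all }x\in X.$$
Put $\kappa:=\beta/\alpha$. The polar set is $G^o=\{p\in X^*:\sigma(p)\le1\}$, and $\operatorname{bd}G^o=\{\sigma=1\}$. We shall use the standard relations
$$G^o\subset\beta\mathbb B_{X^*},\qquad \sigma(p)\le\alpha^{-1}\|p\|,\qquad \langle p,v\rangle\le\sigma(p)\rho(v),$$
$$\partial\rho(v)=\{p\in G^o:\langle p,v\rangle=\rho(v)\}\ne\emptyset .$$

Let a function $g$ be finite at $x$ and let $\varepsilon\ge0$. Then $x^*\in\partial^{F,\varepsilon}g(x)$ means that for each $\eta>0$,
$$\langle x^*,h\rangle\le g(x+h)-g(x)+(\varepsilon+\eta)\|h\|\quad\text{for all }h\text{ near }0 .$$
One sets $\partial^F:=\partial^{F,0}$. The proximal subdifferential $\partial^Pg(x)$ is defined by replacing the last term with $M\|h\|^2$ for some $M>0$. Applied to indicator functions, these constructions give the sets of normals $N^{F,\varepsilon}$, $N^F$ and $N^P$.

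We call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is proper, lower semicontinuous (lsc), and $T_f(0)>-\infty$. Lower semicontinuity is only a normalization, since $f$ and its lsc hull generate the same $T_f$. For admissible $f$, the function $T_f$ is finite, and
$$T_f\le f,\qquad T_f(x')-T_f(x)\le\rho(x'-x)\quad\text{for all }x,x'\in X.\tag{2.1}$$
We also recall from [14, Theorem 3.1(a)], whose argument originates in [6], that
$$\partial^\bullet T_f(\bar x)\subset\partial^\bullet f(y)\cap\partial\rho(\bar x-y)\quad\text{for every }y\in\Pi_f(\bar x).\tag{2.2}$$

From now on $f$ is admissible and $\bar x\in X$ is the reference point. The *excess* of $y\in X$ is
$$e(y):=f(y)+\rho(\bar x-y)-T_f(\bar x)\ge0 .$$
A sequence $(y_k)$ in $\operatorname{dom}f$ is *minimizing* if $e(y_k)\to0$. Since $f$ is lsc, its cluster points belong to $\Pi_f(\bar x)$. The problem is *approximately compact* at $\bar x$ if every minimizing sequence has a convergent subsequence. It is *well-posed*, with *strong minimizer* $\bar y$, if every minimizing sequence converges to $\bar y$.

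Finally, $\bar x$ is a *sharp point* if there are $c,\delta>0$ such that
$$e(y)\ge\min\{\delta,\,c\|y-\bar x\|\}\quad\text{for all }y\in X.\tag{2.3}$$
In that case $\bar x$ is itself the strong minimizer, and hence $T_f(\bar x)=f(\bar x)$.

## 3 Subdifferentials of the Infimum Time Function in Terms of the Data

For $y\in\operatorname{dom}f$ consider the following cap of the polar set:
$$D(y):=\{p\in G^o:\ f(y)+\langle p,\bar x-y\rangle\ge T_f(\bar x)\}.$$
Its defining inequality can be written as $\rho(\bar x-y)-\langle p,\bar x-y\rangle\le e(y)$. Thus $D(y)$ is the approximate subdifferential of $\rho$ at $\bar x-y$ with tolerance $e(y)$, and it contains $\partial\rho(\bar x-y)$. The next lemma produces elements of $D(y)$ from concave minorants of $T_f$.

**Lemma 3.1** *Let $\chi:X\to\mathbb R\cup\{-\infty\}$ be concave, with $\chi(0)=0$ and $\chi(h)\le T_f(\bar x+h)-T_f(\bar x)$ for all $h$. Then for each $y\in\operatorname{dom}f$ there is $p\in G^o$ such that*
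$$0\le\sup_{h\in X}\big[\chi(h)-\langle p,h\rangle\big]\le f(y)+\langle p,\bar x-y\rangle-T_f(\bar x)\le e(y).$$

*Proof* The continuous convex function $g(h):=f(y)+\rho(\bar x-y+h)-T_f(\bar x)$ majorizes $\chi$. The Hahn–Banach sandwich theorem gives $a\in\mathbb R$ and $p\in X^*$ with $\chi\le a+\langle p,\cdot\rangle\le g$.

The right inequality shows that the positively homogeneous function $\rho-\langle p,\cdot\rangle$ is bounded from below, so $p\in G^o$. At $h=y-\bar x$ the same inequality gives $a\le f(y)+\langle p,\bar x-y\rangle-T_f(\bar x)$, and this is at most $e(y)$. The left inequality places the supremum in $[0,a]$. □

**Theorem 3.1** *Let $f$ be admissible, $\bar x\in X$ and $x^*\in X^*$.*

(a) *For $\varepsilon\ge0$, one has $x^*\in\partial^{F,\varepsilon}T_f(\bar x)$ if and only if*
$$\limsup_k\operatorname{dist}\big(x^*,D(y_k)\big)\le\varepsilon\quad\text{for every minimizing sequence }(y_k).\tag{3.1}$$
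*In particular, with the lower limit of sets taken in the norm topology,*
$$\partial^FT_f(\bar x)=\operatorname*{Lim\,inf}_{e(y)\to0}D(y).$$

(b) *One has $x^*\in\partial^PT_f(\bar x)$ if and only if there is $c>0$ such that for each $y\in\operatorname{dom}f$ some $p\in G^o$ satisfies*
$$f(y)+\langle p,\bar x-y\rangle-T_f(\bar x)\ge c\|p-x^*\|^2.\tag{3.2}$$

*Proof* (a) Condition (3.1) says that for each $\varepsilon'>\varepsilon$ there is $\delta>0$ such that
$$e(y)\le\delta\ \Longrightarrow\ \operatorname{dist}(x^*,D(y))<\varepsilon'.\tag{3.3}$$

Let $x^*\in\partial^{F,\varepsilon}T_f(\bar x)$ and $\varepsilon'>\varepsilon$. For some $r>0$, Lemma 3.1 applies to the function $\chi$ equal to $\langle x^*,h\rangle-\varepsilon'\|h\|$ for $\|h\|\le r$ and to $-\infty$ elsewhere. For each $y\in\operatorname{dom}f$ it gives $p\in D(y)$ with $r(\|x^*-p\|-\varepsilon')\le e(y)$. Hence
$$\operatorname{dist}(x^*,D(y))\le\varepsilon'+e(y)/r,$$
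and (3.1) follows.

Conversely, let $\varepsilon'$ and $\delta$ be as in (3.3), and take $h$ with $(\beta+\|x^*\|)\|h\|\le\delta$. If $e(y)\le\delta$, choose $p\in D(y)$ with $\|p-x^*\|<\varepsilon'$. Then
$$f(y)+\rho(\bar x+h-y)\ge f(y)+\langle p,\bar x-y\rangle+\langle p,h\rangle\ge T_f(\bar x)+\langle x^*,h\rangle-\varepsilon'\|h\|.$$
If $e(y)>\delta$, then
$$f(y)+\rho(\bar x+h-y)\ge T_f(\bar x)+\delta-\beta\|h\|\ge T_f(\bar x)+\langle x^*,h\rangle.$$
Take the infimum over $y$. Since $\varepsilon'>\varepsilon$ is arbitrary, $x^*\in\partial^{F,\varepsilon}T_f(\bar x)$.

(b) Let $x^*\in\partial^PT_f(\bar x)$. As $T_f$ is globally Lipschitz, the proximal inequality holds for all $h\in X$ once $M$ is large enough. Apply Lemma 3.1 to $\chi(h)=\langle x^*,h\rangle-M\|h\|^2$. The supremum there equals $\|x^*-p\|^2/(4M)$, which proves (3.2).

Conversely, (3.2) gives, for all $h$,
$$f(y)+\rho(\bar x+h-y)-T_f(\bar x)\ge c\|p-x^*\|^2+\langle p,h\rangle\ge\langle x^*,h\rangle-\frac{\|h\|^2}{4c}.$$
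It remains to take the infimum over $y$. □

Necessary conditions for Fréchet subgradients along minimizing sequences are known; see Borwein and Fitzpatrick [1] for distance functions and [20, Lemmas 5.3 and 5.4] for infimal convolutions. The condition above is also sufficient because the tolerance in $D(y)$ is exactly the excess of $y$. Related ideas are the use of approximate subdifferentials to avoid qualification conditions in convex calculus [13], and the description of Fréchet subdifferentials by exhausters [7].

**Corollary 3.1** *Let $x^*\in\partial^{F,\varepsilon}T_f(\bar x)$. Then $x^*\in G^o+\varepsilon\mathbb B_{X^*}$. If $\bar x$ is not a sharp point, then also $\sigma(x^*)\ge1-\varepsilon/\alpha$.*

*Proof* By (3.1), $\operatorname{dist}(x^*,G^o)\le\varepsilon$. This distance is attained because $G^o$ is weak$^*$ compact.

Suppose that $\sigma(x^*)<1-\varepsilon/\alpha$. Choose $\varepsilon'>\varepsilon$ with $c:=1-\sigma(x^*)-\varepsilon'/\alpha>0$, and take $\delta$ from (3.3). If $e(y)\le\delta$, then some $p\in D(y)$ has $\sigma(p)\le1-c$. Therefore
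$$e(y)\ge\rho(\bar x-y)-\langle p,\bar x-y\rangle\ge c\alpha\|\bar x-y\|,$$
so $\bar x$ is a sharp point. □

## 4 Subdifferentials of the Infimum Time Function in Terms of Its Sublevel Set

In this section $S:=\{x\in X:T_f(x)\le T_f(\bar x)\}$. A single estimate will serve for all the subdifferentials considered.

**Lemma 4.1** *Let $\varepsilon\ge0$, $r>0$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing. Let $x^*\in G^o+\varepsilon\mathbb B_{X^*}$ satisfy $\sigma(x^*)\ge1-\varepsilon/\alpha$. Assume that, whenever $\|z-\bar x\|<r$,*
$$\langle x^*,z-\bar x\rangle\le f(z)-T_f(\bar x)+\omega(\|z-\bar x\|),\tag{4.1}$$
$$\langle x^*,z-\bar x\rangle\le\omega(\|z-\bar x\|)\quad\text{if }z\in S.\tag{4.2}$$
*Then, whenever $(1+\kappa)\|x-\bar x\|<r$,*
$$\langle x^*,x-\bar x\rangle\le T_f(x)-T_f(\bar x)+\kappa\varepsilon\|x-\bar x\|+\omega\big((1+\kappa)\|x-\bar x\|\big).$$

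*Proof* We may assume that $\bar x=0$ and $T_f(0)=0$, so that $|T_f(x)|\le\beta\|x\|$.

Suppose first that $t:=-T_f(x)\ge0$. For $u\in G$, (2.1) gives $x+tu\in S$, and $\|x+tu\|\le(1+\kappa)\|x\|$. Applying (4.2) and taking the supremum over $u$, we get
$$\langle x^*,x\rangle+t\sigma(x^*)\le\omega\big((1+\kappa)\|x\|\big).$$
Since $-t\sigma(x^*)\le T_f(x)+\kappa\varepsilon\|x\|$, the conclusion holds.

Suppose now that $T_f(x)>0$. Given $\eta>0$, choose $y$ with $f(y)+\rho(x-y)\le T_f(x)+\eta$. If $f(y)\ge0$, put $z:=y$ and $a:=f(y)$. If $f(y)<0$, then $\lambda:=-f(y)/\rho(x-y)$ lies in $]0,1[$, and we put $z:=y+\lambda(x-y)$ and $a:=0$. In this second case $z\in S$, because $T_f(z)\le f(y)+\rho(z-y)=0$.

In both cases $a\ge0$ and
$$a+\rho(x-z)=f(y)+\rho(x-y)\le T_f(x)+\eta .$$
Hence $\|x-z\|\le\kappa\|x\|+\eta/\alpha$, and so $\|z\|<r$ for small $\eta$. By (4.1) in the first case and (4.2) in the second, $\langle x^*,z\rangle\le a+\omega(\|z\|)$. Adding the inequality $\langle x^*,x-z\rangle\le\rho(x-z)+\varepsilon\|x-z\|$ yields
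$$\langle x^*,x\rangle\le T_f(x)+\eta+\varepsilon\big(\kappa\|x\|+\eta/\alpha\big)+\omega\big((1+\kappa)\|x\|+\eta/\alpha\big).$$
Let $\eta\downarrow0$. □

Every point of $X$ falls under exactly one case of the next theorem.

**Theorem 4.1** *Let $f$ be admissible, $\bar x\in X$ and $\bullet\in\{F,P\}$.*

(a) *If $T_f(\bar x)<f(\bar x)$, then*
$$\partial^\bullet T_f(\bar x)=N^\bullet(S;\bar x)\cap\operatorname{bd}G^o.$$

(b) *If $\bar x$ is a sharp point, then*
$$\partial^\bullet T_f(\bar x)=\partial^\bullet f(\bar x)\cap G^o.$$

(c) *If $T_f(\bar x)=f(\bar x)$ and $\bar x$ is not a sharp point, then*
$$\partial^\bullet T_f(\bar x)=\partial^\bullet f(\bar x)\cap N^\bullet(S;\bar x)\cap\operatorname{bd}G^o.$$

*Proof* The definitions give $\partial^\bullet T_f(\bar x)\subset N^\bullet(S;\bar x)$. Since $T_f\le f$, they also give $\partial^\bullet T_f(\bar x)\subset\partial^\bullet f(\bar x)$ when $T_f(\bar x)=f(\bar x)$. With Corollary 3.1, this proves the three inclusions $\subset$.

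Let $x^*$ belong to the relevant right-hand side. In the Fréchet case take $\omega(s)=\eta s$ with arbitrary $\eta>0$. In the proximal case take $\omega(s)=Ms^2$ with $M$ large. In (c), both (4.1) and (4.2) hold for some $r>0$ by assumption. In (a), (4.2) holds by assumption, and (4.1) holds for small $r$ because $f-T_f(\bar x)$ exceeds a positive constant near $\bar x$. In both cases Lemma 4.1 with $\varepsilon=0$ gives $x^*\in\partial^\bullet T_f(\bar x)$.

In (b), normalize $\bar x=0$ and $f(0)=0$. In computing $T_f(x)$ it suffices to consider those $y$ with $f(y)+\rho(x-y)\le\rho(x)$. They satisfy $e(y)\le\rho(x)+\rho(-x)\le2\beta\|x\|$. For small $x$, (2.3) then gives $\|y\|\le2\beta\|x\|/c$, and hence
$$f(y)+\rho(x-y)\ge\langle x^*,y\rangle-\omega(\|y\|)+\langle x^*,x-y\rangle\ge\langle x^*,x\rangle-\omega\big(2\beta\|x\|/c\big).$$
Thus $x^*\in\partial^\bullet T_f(0)$. □

Assertion (a) contains the equalities of [14, Theorems 4.3 and 5.1], with their three hypotheses replaced by $T_f(\bar x)<f(\bar x)$. Assertion (b) contains the equalities of [14, Theorem 3.3], and can also be deduced from [14, Theorem 3.2]. Assertion (c) covers all remaining points. The displacement $x+tu$ used in Lemma 4.1 comes from [2, 14, 17].

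Each of the three sets in (c) is needed. Take $X=\mathbb R$, $G=[-1,1]$ and $\bar x=0$, and let unspecified values of $f$ be $+\infty$.

- If $f(y)=\min\{y,y/2\}$, then $T_f=f$ and $\partial^\bullet T_f(0)=\emptyset$, while $N^\bullet(S;0)\cap\operatorname{bd}G^o=\{1\}$.
- If $f(0)=1$ and $f(\pm1)=0$, then $T_f(x)=1-|x|$ near $0$, while $\partial^\bullet f(0)\cap\operatorname{bd}G^o=\{-1,1\}$.
- If $f(0)=1$ and $f(-1)=0$, then $T_f(x)=1+x$ near $0$, while $\partial^\bullet f(0)\cap N^\bullet(S;0)\cap G^o=[0,1]$.

For the $\varepsilon$-version, let $\Sigma_\varepsilon$ be the set
$$N^{F,\varepsilon}(S;\bar x)\cap\{x^*\in G^o+\varepsilon\mathbb B_{X^*}:\sigma(x^*)\ge1-\varepsilon/\alpha\},$$
further intersected with $\partial^{F,\varepsilon}f(\bar x)$ when $T_f(\bar x)=f(\bar x)$.

**Theorem 4.2** *Let $f$ be admissible and assume that $\bar x$ is not a sharp point. Then for all $\varepsilon\ge0$,*
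$$\partial^{F,\varepsilon}T_f(\bar x)\subset\Sigma_\varepsilon\subset\partial^{F,(1+2\kappa)\varepsilon}T_f(\bar x).$$
*For each $\kappa\ge1$, no smaller factor than $1+2\kappa$ is valid for all data with $\beta/\alpha=\kappa$.*

*Proof* The first inclusion follows from the definitions and Corollary 3.1. The second follows from Lemma 4.1 with $\omega(s)=(\varepsilon+\eta)s$ and $\eta>0$ arbitrary, conditions (4.1) and (4.2) being checked as in Theorem 4.1.

For optimality, give $\mathbb R^2$ the maximum norm and let $\rho(x)=\max\{\kappa|x_1|,|x_2|\}$, so that $\alpha=1$ and $\beta=\kappa$. Take $C=\{x_1\le-1\}$ and $\bar x=0$. Then $T_C(x)=\kappa(x_1+1)$ near $0$, and $S=\{x_1\le0\}$. For $0<\varepsilon\le1/2$, the functional $x^*=(\kappa(1-2\varepsilon),\varepsilon)$ has $\sigma(x^*)=1-\varepsilon$ and belongs to $\Sigma_\varepsilon$. Its distance to $\nabla T_C(0)=(\kappa,0)$ in the dual norm is $(1+2\kappa)\varepsilon$. □

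The factor in [14, Theorem 4.3] is $3+6\kappa+2\kappa^2$. For target sets, factors of the same form as ours already occur in [18] and [21, Theorem 5.2].

## 5 Properties when the Problem is Well-Posed

We now determine when the sets $D(y)$ and $S$ can be dispensed with. The set $G^o$ is *locally uniformly rotund* (LUR) if
$$x^*\in\operatorname{bd}G^o,\quad p_k\in G^o,\quad\sigma(x^*+p_k)\to2\quad\Longrightarrow\quad\|p_k-x^*\|\to0 .$$
For symmetric $G$ this is the usual local uniform rotundity of the dual norm $\sigma$; see [8].

Given $x^*\in G^o$, we use the nonnegative sublinear function $b$ and the deficit $m$ defined by
$$b(v):=\rho(v)-\langle x^*,v\rangle,\qquad m(y):=\max\{0,\ T_f(\bar x)-f(y)-\langle x^*,\bar x-y\rangle\}.$$
Since $e(y)\ge0$, we have $m(y)\le b(\bar x-y)$.

**Lemma 5.1** *For $x^*\in G^o$ and $y\in\operatorname{dom}f$ one has, with $0/0:=0$,*
$$\operatorname{dist}(x^*,D(y))\le2\beta\,\frac{m(y)}{b(\bar x-y)}.$$

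*Proof* Let $\lambda:=m(y)/b(\bar x-y)\in[0,1]$ and take $q\in\partial\rho(\bar x-y)$. The functional $p:=x^*+\lambda(q-x^*)$ lies in $G^o$, and $\langle p-x^*,\bar x-y\rangle=m(y)$. Hence $p\in D(y)$. Moreover $\|p-x^*\|\le2\beta\lambda$. □

Denote by $\Lambda_f(\bar x)$ the set of all $x^*\in G^o$ with the following two properties:

(i) if $T_f(\bar x)=f(\bar x)$, then $x^*\in\partial^Ff(\bar x)$;

(ii) $\langle x^*,\bar x-y_k\rangle/\rho(\bar x-y_k)\to1$ for every minimizing sequence with $\inf_k\|y_k-\bar x\|>0$.

When $\Pi_f(\bar x)\ne\emptyset$, put also
$$I_f(\bar x):=\bigcap_{y\in\Pi_f(\bar x)}\big(\partial^Ff(y)\cap\partial\rho(\bar x-y)\big).$$

**Lemma 5.2** *One always has $\partial^FT_f(\bar x)\subset\Lambda_f(\bar x)$. If the problem is approximately compact at $\bar x$, then $\partial^FT_f(\bar x)\subset I_f(\bar x)\subset\Lambda_f(\bar x)$.*

*Proof* Let $x^*\in\partial^FT_f(\bar x)$. Then $x^*\in G^o$ by Corollary 3.1, and (i) follows from (2.2). For $(y_k)$ as in (ii), Theorem 3.1 gives $p_k\in D(y_k)$ with $p_k\to x^*$. The bounded vectors $u_k:=(\bar x-y_k)/\rho(\bar x-y_k)$ satisfy
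$$1\ge\langle p_k,u_k\rangle\ge1-e(y_k)/\rho(\bar x-y_k)\to1,$$
which proves (ii).

Assume approximate compactness. Then $\Pi_f(\bar x)\neq\emptyset$, and the first inclusion is (2.2). Any $x^*\in I_f(\bar x)$ lies in $G^o$ and satisfies (i). Every subsequence of a sequence as in (ii) has a further subsequence converging to some $y\in\Pi_f(\bar x)\setminus\{\bar x\}$. Since $\langle x^*,\bar x-y\rangle=\rho(\bar x-y)$, property (ii) follows. □

All counterexamples in this section come from one construction.

**Lemma 5.3** *Let $z\in X$ and $x^*\in\partial\rho(z)$. Let $\|v_k-z\|$ decrease strictly to $0$, and let $0<d_k<b(v_k)$. Define*
$$f(-z):=-\langle x^*,z\rangle,\qquad f(-v_k):=-\langle x^*,v_k\rangle-d_k,$$
*and $f:=+\infty$ elsewhere. Then $f$ is admissible and bounded from below. For $\bar x=0$, the point $-z$ is the strong minimizer, $T_f(0)=0$, $e(-v_k)=b(v_k)-d_k$, and*
$$T_f(x)-\langle x^*,x\rangle\le b(v_k+x)-d_k\quad\text{for all }x\text{ and }k.\tag{5.1}$$
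*Moreover, $x^*\in\partial^Ff(-z)$ if $d_k=o(\|v_k-z\|)$, and $x^*\in\partial^Pf(-z)$ if $d_k=O(\|v_k-z\|^2)$.*

*Proof* Since $b(v_k)\to b(z)=0$, we have $d_k\to0$. So $f$ is continuous on its compact domain, and is therefore lsc and bounded from below. The function $f(y)+\rho(-y)$ equals $0$ at $-z$ and $b(v_k)-d_k>0$ at $-v_k$. Its minimizer is thus unique, and is strong by compactness. Choosing $y=-v_k$ in (1.1) gives (5.1). The last assertions hold because $f-\langle x^*,\cdot\rangle$ equals $0$ at $-z$ and $-d_k$ at $-v_k$. □

For the rest of the section fix any function $\varphi:\,]0,+\infty[\,\to\,]0,+\infty[$ such that
$$\liminf_{t\downarrow0}\varphi(t)/t=0,\tag{5.2}$$
for instance $t^2$ or $t/\log(2+1/t)$. A strong minimizer $\bar y$ is called a *$\varphi$-minimizer* if $e(y)\ge\varphi(\|y-\bar y\|)$ for all $y\ne\bar y$.

**Theorem 5.1** *The following assertions are equivalent, where $f$ ranges over the admissible functions and $\bar x$ over $X$.*

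(a) *$G^o$ is LUR.*

(b) *$\partial^FT_f(\bar x)=\Lambda_f(\bar x)$ for all $f$ and $\bar x$.*

(c) *$\partial^FT_f(\bar x)=I_f(\bar x)$ whenever the problem is approximately compact at $\bar x$.*

(d) *$\partial^FT_f(\bar x)=\partial^Ff(\bar y)\cap\partial\rho(\bar x-\bar y)$ whenever $\bar y$ is a strong minimizer.*

(e) *$\partial^FT_f(\bar x)=\partial^Ff(\bar x)\cap G^o$ whenever $\bar x$ itself is a $\varphi$-minimizer.*

*Proof* (a)⇒(b). Suppose that $x^*\in\Lambda_f(\bar x)\setminus\partial^FT_f(\bar x)$. By Theorem 3.1 there is a minimizing sequence with
$$\inf_k\operatorname{dist}(x^*,D(y_k))>0.\tag{5.3}$$
Put $v_k:=\bar x-y_k$. Then $v_k\ne0$, for otherwise $D(y_k)=G^o$. Passing to a subsequence, we may assume that $b(v_k)/\rho(v_k)\to\ell\ge0$.

If $\ell=0$, take $q_k\in\partial\rho(v_k)\subset D(y_k)$. Evaluation at $v_k/\rho(v_k)\in G$ shows that $\sigma(x^*)=1$ and $\sigma(x^*+q_k)\to2$. Hence $q_k\to x^*$, contrary to (5.3).

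If $\ell>0$, property (ii) forces $y_k\to\bar x$. Then $T_f(\bar x)=f(\bar x)$, and (i) gives $m(y_k)=o(\|v_k\|)$. Thus $m(y_k)/b(v_k)\to0$, and Lemma 5.1 contradicts (5.3). Together with Lemma 5.2, this proves (b).

The implication (b)⇒(c) follows from Lemma 5.2, and (c)⇒(d)⇒(e) are immediate.

(e)⇒(a). Suppose that $G^o$ is not LUR. Then there are $x^*\in\operatorname{bd}G^o$, $c>0$, $p_k\in G^o$, $u_k\in G$ and unit vectors $h_k$ such that
$$\delta_k:=2-\langle x^*+p_k,u_k\rangle\to0,\qquad\langle p_k-x^*,h_k\rangle\ge c .$$
Both $\langle x^*,u_k\rangle$ and $\langle p_k,u_k\rangle$ lie in $[1-\delta_k,1]$. Put $s_k:=4\delta_k/c+1/k$ and $w_k:=u_k+s_kh_k$. Then
$$b(u_k)\le\delta_k\le\frac{cs_k}4,\qquad b(w_k)\ge\langle p_k-x^*,w_k\rangle\ge cs_k-\delta_k\ge\frac{3cs_k}4 .$$
In particular $w_k\neq0$. Since $\langle x^*,w_k\rangle\to1$, we have $\inf_k\|w_k\|>0$.

By (5.2), we can choose $r_k>0$ such that $r_k\|w_k\|$ decreases strictly to $0$ and $\varphi(r_k\|w_k\|)\le cr_ks_k/4$. Apply Lemma 5.3 with
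$$z=0,\qquad v_k=r_kw_k,\qquad d_k=cr_ks_k/2 .$$
We have $b(v_k)-d_k\ge\varphi(\|v_k\|)$ and $d_k=o(\|v_k\|)$. So $0$ is a $\varphi$-minimizer and $x^*\in\partial^Ff(0)\cap G^o$. However, at $x_k:=-r_ks_kh_k\to0$, inequality (5.1) gives
$$T_f(x_k)-\langle x^*,x_k\rangle\le r_kb(u_k)-d_k\le-\frac c4\|x_k\| .$$
Therefore $x^*\notin\partial^FT_f(0)$, and (e) fails. □

Condition (a) holds, for example, when $G$ is the unit ball of a Hilbert space or of $L^p$ with $1<p<\infty$. In finite dimensions the theorem takes the following form.

**Corollary 5.1** *Let $\dim X<\infty$. The equality $\partial^FT_f(\bar x)=I_f(\bar x)$ holds for all proper lsc functions $f$ bounded from below and all $\bar x$ if and only if $G$ has a unique supporting hyperplane at each boundary point.*

*Proof* By compactness, $G^o$ is LUR if and only if no two distinct elements of $G^o$ take the value $1$ at the same point of $G$. This is the stated condition. If $f$ is bounded from below, minimizing sequences are bounded, so the problem is approximately compact. The counterexample in the proof of Theorem 5.1 is bounded from below. □

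When the strong minimizer differs from $\bar x$, the exact condition is differentiability of the gauge.

**Theorem 5.2** *Let $z\ne0$. The equality $\partial^FT_f(\bar x)=\partial^Ff(\bar x-z)\cap\partial\rho(z)$ holds for all admissible $f$ and all $\bar x$ for which $\bar x-z$ is a strong minimizer if and only if $\rho$ is Fréchet differentiable at $z$. The same is true with $\varphi$-minimizers in place of strong minimizers.*

*Proof* Suppose that $\rho$ has Fréchet derivative $x^*$ at $z$. Let $(y_k)$ be minimizing, so that $v_k:=\bar x-y_k\to z$, and take $q_k\in\partial\rho(v_k)\subset D(y_k)$. For every $h$,
$$\langle q_k-x^*,h\rangle\le b(v_k+h)-b(v_k)\le b(z+h)+2\beta\|v_k-z\|.$$
Hence $\limsup_k\|q_k-x^*\|\le\sup_{\|h\|=s}b(z+h)/s$ for every $s>0$. The right-hand side tends to $0$ with $s$. Theorem 3.1 gives $x^*\in\partial^FT_f(\bar x)$, and (2.2) gives the equality.

Suppose that $\rho$ is not Fréchet differentiable at $z$, and take $x^*\in\partial\rho(z)$. Then $b(z)=0$ and $b(z+h)$ is not $o(\|h\|)$. By convexity there is $c>0$ such that every sphere $\|h\|=s$ contains a point with $b(z+h)\ge cs$.

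Choose $t_k$ strictly decreasing to $0$ with $\varphi(t_k)/t_k\to0$, and put $s_k:=\sqrt{t_k\varphi(t_k)}$. After discarding finitely many terms, $s_k<t_k<\|z\|/4$ and $\varphi(t_k)\le cs_k/2$. Take $h_k$ with $\|h_k\|=s_k$ and $b(z+h_k)\ge cs_k$. By continuity there is $\tau_k\in[1,2]$ such that $v_k:=\tau_k(z+h_k)$ satisfies $\|v_k-z\|=t_k$.

Apply Lemma 5.3 with $d_k:=cs_k/2=o(t_k)$. Then $-z$ is a $\varphi$-minimizer for $\bar x=0$, and $x^*\in\partial^Ff(-z)$. At $x_k:=-\tau_kh_k$ we have $b(v_k+x_k)=b(\tau_kz)=0$. So (5.1) gives $T_f(x_k)-\langle x^*,x_k\rangle\le-\frac c4\|x_k\|$, and $x^*\notin\partial^FT_f(0)$. □

The sufficiency in Theorem 5.2 is of a classical type, and we do not claim it as new; see Fitzpatrick [9] for distance functions and [11, 16] for well-posed infimal convolutions. For distance functions, the necessity of (ii) is in [1]. We know of no earlier version of the equivalence in Theorem 5.1.

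The conditions in Theorems 5.1 and 5.2 are different. By a result of Talagrand, $C[0,\omega_1]$ has an equivalent Fréchet differentiable norm, but no equivalent norm with strictly convex dual [8, Section VII.5]. For the unit ball of such a norm, well-posedness implies the Fréchet case of (1.2) when $\bar y\ne\bar x$, but not always when $\bar y=\bar x$.

For the proximal subdifferential, no condition on $G$ plays the role of (a).

**Theorem 5.3** *Let $\dim X\ge2$. For every $G$ there is an admissible $f$ such that $\bar x=0$ is itself a $\varphi$-minimizer and $\partial^PT_f(0)\ne\partial^Pf(0)\cap G^o$.*

*Proof* Take $u_0\in\operatorname{bd}G$ and $x^*\in\partial\rho(u_0)$. The function $b$ vanishes at $u_0$ and is positive at $-u_0/\rho(-u_0)$. Since $\operatorname{bd}G$ is connected, there are $u,w_k\in\operatorname{bd}G$ with $w_k\to u$ and $b(u)=0<b(w_k)$.

By (5.2), choose $r_k>0$ such that $r_k\|w_k\|$ decreases strictly to $0$ and
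$$r_k\le b(w_k)/2,\qquad\varphi(r_k\|w_k\|)\le r_kb(w_k)/2 .$$
Apply Lemma 5.3 with $z=0$, $v_k=r_kw_k$ and $d_k=r_k^2$. Then $0$ is a $\varphi$-minimizer and $x^*\in\partial^Pf(0)\cap G^o$. At $x_k:=r_k(u-w_k)\to0$, (5.1) gives
$$\frac{T_f(x_k)-\langle x^*,x_k\rangle}{\|x_k\|^2}\le-\frac1{\|u-w_k\|^2}\to-\infty .$$
Hence $x^*\notin\partial^PT_f(0)$. □

By Theorem 4.1(b), linear growth of the excess at $\bar x$ gives (1.2) with $\bar y=\bar x$ for every $G$. Theorem 5.3 shows that this order of growth is optimal in the proximal case when $\dim X\ge2$. Theorem 5.1 shows that it is optimal in the Fréchet case unless $G^o$ is LUR.

## 6 Further Properties in the Case of a Target Set

The functions in Lemma 5.3 are not indicator functions, and for target sets a weaker condition on $G$ is the right one. We call $G$ *tangentially smooth* if the following holds for all $z\in\operatorname{bd}G$ and $x^*\in\partial\rho(z)$: whenever nonzero vectors $w_k\to0$ satisfy
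$$\langle x^*,w_k\rangle=o(\|w_k\|),\qquad\rho(z+w_k)-1=o(\|w_k\|),\tag{6.1}$$
every sequence $q_k\in\partial\rho(z+w_k)$ converges in norm to $x^*$.

**Theorem 6.1** *The equality*
$$\partial^FT_C(\bar x)=\bigcap_{y\in\Pi_C(\bar x)}\big(N^F(C;y)\cap\partial\rho(\bar x-y)\big)\tag{6.2}$$
*holds for all nonempty closed sets $C$ and all $\bar x$ at which the problem is approximately compact if and only if $G$ is tangentially smooth.*

*Proof* Assume that $G$ is tangentially smooth. Points of $C$ are sharp points, and for them (6.2) is Theorem 4.1(b). So let $\bar x\notin C$. After a homothety of $C$ centered at $\bar x$, which changes neither side of (6.2), we may assume that $T_C(\bar x)=1$. The inclusion $\subset$ is (2.2).

Suppose that $x^*$ belongs to the right-hand side but not to the left. By Theorem 3.1 and approximate compactness, there are $c>0$ and points $y_k\in C$ converging to some $\bar y\in\Pi_C(\bar x)$ with $\operatorname{dist}(x^*,D(y_k))\ge c$. Put $z:=\bar x-\bar y$ and $w_k:=\bar y-y_k$. Then $m(y_k)=\max\{0,-\langle x^*,w_k\rangle\}$, and Lemma 5.1 gives
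$$m(y_k)>0,\qquad b(z+w_k)\le2\beta\,m(y_k)/c .$$
In particular $w_k\ne0$. Since $x^*\in N^F(C;\bar y)$, we have $|\langle x^*,w_k\rangle|=m(y_k)=o(\|w_k\|)$. As $\rho(z+w_k)-1=b(z+w_k)+\langle x^*,w_k\rangle$, both relations in (6.1) hold. So any $q_k\in\partial\rho(z+w_k)\subset D(y_k)$ converge to $x^*$, a contradiction.

Conversely, suppose that $G$ is not tangentially smooth. Then there are $z,x^*,w_k,q_k$ as in the definition, unit vectors $h_k$, and $c>0$ with $\langle q_k-x^*,h_k\rangle\ge c$. For large $k$ put
$$s_k:=\|w_k\|^2,\qquad\lambda_k:=\frac{1+s_k^2}{\rho(z+w_k+s_kh_k)},\qquad v_k:=\lambda_k(z+w_k+s_kh_k).$$
By (6.1), $\lambda_k=1+o(\|w_k\|)$ and $v_k-z=w_k+o(\|w_k\|)$.

Let $C$ be the compact set consisting of $-z$ and the points $-v_k$. Since $\rho(v_k)=1+s_k^2$, we have $T_C(0)=1$ and $\Pi_C(0)=\{-z\}$. The first relation in (6.1) gives $x^*\in N^F(C;-z)$. For $x_k:=-\lambda_ks_kh_k$ we have $v_k+x_k=\lambda_k(z+w_k)$, and hence
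$$T_C(x_k)\le\rho(v_k+x_k)=\langle q_k,v_k+x_k\rangle\le1+s_k^2+\langle x^*,x_k\rangle-c\|x_k\|.$$
As $s_k^2=o(\|x_k\|)$, it follows that $x^*\notin\partial^FT_C(0)$. So (6.2) fails at $\bar x=0$. □

In finite dimensions the condition says that each tangent cone of $G$ is smooth away from the origin. We state this through the directional derivative $\rho'(z;d)=\max_{p\in\partial\rho(z)}\langle p,d\rangle$.

**Proposition 6.1** *Let $\dim X<\infty$. Then $G$ is tangentially smooth if and only if, for every $z\in\operatorname{bd}G$ and every $d\ne0$ with $\rho'(z;d)=0$, only one element of $\partial\rho(z)$ vanishes at $d$.*

*Proof* Assume the uniqueness property, and let $z,x^*,w_k,q_k$ be as in the definition. Consider any subsequence along which $w_k/\|w_k\|\to d$ and $q_k\to q$. Then $q\in\partial\rho(z)$, and (6.1) gives $\langle x^*,d\rangle=\rho'(z;d)=0$. From $\langle q_k,w_k\rangle\ge\rho(z+w_k)-1$ we get $0\le\langle q,d\rangle\le\rho'(z;d)=0$. Thus $q=x^*$, and by compactness the whole sequence $(q_k)$ converges to $x^*$.

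Conversely, let $\rho'(z;d)=0$ with $d\neq0$, and let two distinct elements $x^*,q\in\partial\rho(z)$ vanish at $d$. Choose $h$ with $\langle q-x^*,h\rangle=1$, and let $t_k\downarrow0$. Since $b(z+t_kd)=o(t_k)$, there are positive numbers $s_k=o(t_k)$ with $b(z+t_kd)\le s_k/2$. The vectors $w_k:=t_kd+s_kh$ satisfy (6.1), and $b(z+w_k)\ge\langle q-x^*,z+w_k\rangle=s_k$. For $q_k\in\partial\rho(z+w_k)$ we obtain
$$s_k\langle q_k-x^*,h\rangle\ge b(z+w_k)-b(z+t_kd)\ge s_k/2 .$$
So $(q_k)$ does not converge to $x^*$. □

**Corollary 6.1** *If $\dim X=2$, then (6.2) holds for every $G$, every nonempty closed set $C$ and every $\bar x$. If $G=[-1,1]^n$ with $n\ge3$, then (6.2) fails for some compact set $C$ at a point with a unique minimal time projection.*

*Proof* In finite dimensions, every problem with a closed target set is approximately compact. Since $\rho'(z;\pm z)=\pm1$ for $z\in\operatorname{bd}G$, a vector $d\ne0$ with $\rho'(z;d)=0$ is linearly independent of $z$. In the plane, the equations $\langle p,z\rangle=1$ and $\langle p,d\rangle=0$ therefore determine $p$, and Proposition 6.1 and Theorem 6.1 apply.

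For the cube, take $z=(1,1,0,\dots,0)$ and $d=(0,0,1,0,\dots,0)$. Then $\rho'(z;d)=0$, and the first two coordinate functionals both belong to $\partial\rho(z)$ and vanish at $d$. So the cube is not tangentially smooth, and the proof of Theorem 6.1 provides the required set. □
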